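# AW-Convergence and Well-Posedness without Equibounded Sublevel Sets

Claude

*Autonomous unpublished manuscript*

Let lower semicontinuous functions $f_n$ on a Banach space AW-converge to a Tikhonov well-posed function $f$. Approximate minimizers of $f_n$ are known to converge if the sublevel sets of $f_n$ are equibounded, or connected. We consider classes of functions invariant under translations, dilations and increasing affine changes of the values. We prove that the convergence holds in such a class, for every well-posed limit, if and only if its members satisfy an inequality on annuli with a common constant. The same inequality, with an exponent, characterizes uniform power growth of $f_n$ and the convergence of approximate minimizers of the convex regularizations.

The inequality holds for non convex integral functionals on atomless $L^p$ spaces, and for functionals of the gradient on $W^{1,p}_0(\Omega;\mathbb R^m)$, $\Omega\subset\mathbb R^d$, if $\min\{d,m\}=1$. If $\min\{d,m\}\ge2$ and $p>1$, minimizers can escape to infinity even for Carathéodory integrands with $p$-growth. Finally we characterize AW-convergence of integral functionals with nonnegative integrands on atomless $L^p$ spaces.

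*Keywords:* AW-convergence, well-posedness, non convex optimization, integral functionals

*Mathematics Subject Classification:* 49K40, 49J45

## 1. Introduction

A function is Tikhonov well-posed when all its minimizing sequences converge to its unique minimizer [6]. This paper asks when that property survives perturbations which are small for the AW-convergence of Attouch and Wets [1], [2].

For convex functions it always does, by a theorem of Beer and Lucchetti [4]. Villa [15, Theorem 3.5] removed convexity, and assumed instead that suitable sublevel sets of the approximating functions $f_n$ lie in a fixed ball. This amounts to knowing in advance that their minimizers do not escape. Later quantitative results need similar information: see Royset [13, Proposition 2.2].

The weakest structural substitute we know is connectedness of the sublevel sets of $f_n$. It appears in [12, Exercise 7.32(c)] for finite dimensions, and the argument works in any normed space. See [8] for a survey of well-posedness under perturbations.

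In Section 3 we replace these sufficient conditions by a necessary and sufficient one. Take a ball and a surrounding annulus whose radii have ratio $K$. The condition says that the barrier formed by the function on the annulus is at most $K$ times its height at any point beyond, both being measured from the infimum on the ball. For a class invariant under translations, dilations and increasing affine changes of the values, equiboundedness can be dropped for all well-posed limits exactly when this holds with a common $K$ (Theorem 3.10). Sublevel sets may be disconnected.

The sufficiency part is quantitative and needs no invariance. A version with an exponent identifies the invariant classes in which the growth condition used in [15, Theorem 3.10] for convex regularizations is automatic, uniformly in $n$.

In Section 4 we verify the condition for integral functionals on atomless $L^p$ spaces, and for functionals of the gradient when the domain or the target is one-dimensional. In all other dimensions, for $p>1$, we construct a counterexample with regular integrands.

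In Section 5 we characterize AW-convergence of integral functionals on atomless $L^p$ spaces in terms of their nonnegative integrands. Sufficient conditions for variational convergence of non convex integrals were given in [5] and [15, Theorem 4.3]. We recover the latter result.

## 2. Definitions and preliminaries

Throughout, $X\ne\{0\}$ is a Banach space with closed unit ball $U$. We write $v(f)=\inf f$, $\operatorname{lev}(f;s)=\{f\le s\}$ and $s^+=\max\{s,0\}$. The greatest lower semicontinuous convex minorant of $f$ is $\hat f$; note that $v(\hat f)=v(f)$. We denote by $\iota$ the function equal to $0$ at the origin and to $+\infty$ elsewhere.

Give $X\times\mathbb R$ the maximum norm. Then $\operatorname{haus}_\rho(f,g)$ is the supremum of the distances from points of either epigraph, of norm at most $\rho$, to the other epigraph. We write $f=\tau_{aw}\text{-}\lim f_n$ if $\operatorname{haus}_\rho(f,f_n)\to0$ for every $\rho>0$. The following form of the Kenmochi conditions [1] is immediate from the definition.

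**Lemma 2.1.** *If $\operatorname{haus}_\rho(f,g)<\delta$, then whenever $\|x\|\le\rho$, $|s|\le\rho$ and $f(x)\le s$, there is $y$ with*
$$\|y-x\|<\delta,\qquad g(y)<s+\delta,$$
*and the same holds with $f$ and $g$ exchanged. Conversely, these two properties imply $\operatorname{haus}_\rho(f,g)\le\delta$.*

A proper function $f$ is *well-posed*, with minimizer $x_0$, if $f(x_0)=v(f)$ and every minimizing sequence converges to $x_0$. Equivalently, $f(x_0)=v(f)$ and the infimum of $f$ outside each ball centred at $x_0$ exceeds $v(f)$. A sequence $x_n$ is *asymptotically minimizing* for $(f_n)$ if $f_n(x_n)-v(f_n)\to0$.

**Definition 2.2.** The sequence $(f_n)$ is *stable* if $v(f_n)$ is finite for large $n$ and every asymptotically minimizing sequence converges.

Given $\alpha\ge0$, it is *stable of order $\alpha$* if $v(f_n)$ is finite for large $n$ and there is $x_0\in X$ with the following property. For every $r>0$ there is $c>0$ such that, for all large $n$,
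$$f_n(y)\ge v(f_n)+c\|y-x_0\|^\alpha\qquad\text{whenever }\|y-x_0\|>r.\tag{1}$$

Stability of order $\alpha$ implies stability of every smaller order.

## 3. Well-posedness and AW-convergence without equiboundedness

We begin with the result to be improved, [15, Theorem 3.5(2)].

**Theorem 3.1 (Villa).** *Let $f,f_n$ be proper and lower semicontinuous, with $f$ well-posed and $f=\tau_{aw}\text{-}\lim f_n$. Let $0<\epsilon_n\to0$, and suppose that for large $n$ the sets $\operatorname{lev}(f_n;v(f_n)+\epsilon_n)$ lie in a fixed ball. Then any sequence of points chosen from these sets converges to the minimizer of $f$.*

**Lemma 3.2.** *Let $f_n$ be proper and lower semicontinuous.*

1. *$(f_n)$ is stable if and only if it is stable of order $0$.*
2. *$(\hat f_n)$ is stable if and only if $(f_n)$ is stable of order $1$.*
3. *Suppose that $f=\tau_{aw}\text{-}\lim f_n$ is proper and lower semicontinuous, and that $(f_n)$ is stable of order $\alpha$. Then $f$ is well-posed with minimizer $x_0$, $v(f_n)\to v(f)$, and (1) also holds for $f$.*

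*Proof.* 1. Condition (1) forces asymptotically minimizing sequences to converge to $x_0$. Conversely, let $(f_n)$ be stable. By interlacing, all asymptotically minimizing sequences have the same limit $x_0$. If (1) failed for $\alpha=0$ and some $r$, there would be $n_1<n_2<\cdots$ and points $y_j$ with
$$\|y_j-x_0\|>r,\qquad f_{n_j}(y_j)<v(f_{n_j})+1/j.$$
These points extend to an asymptotically minimizing sequence, a contradiction.

2. If (1) holds with $\alpha=1$, the convex function $v(f_n)+c(\|\cdot-x_0\|-r)^+$ minorizes $f_n$, hence $\hat f_n$. As $r$ is arbitrary, $(\hat f_n)$ is stable.

Conversely, let $(\hat f_n)$ be stable and fix $r>0$. By part 1 there are $x_0$, independent of $r$, and $\eta>0$ such that $\hat f_n\ge v(f_n)+\eta$ outside $x_0+\frac r4U$ for large $n$. Let $R=\|y-x_0\|>r$, $\theta=r/R$ and $0<\epsilon<\eta$. Choose $u$ with $\hat f_n(u)<v(f_n)+\epsilon$. Then $\|u-x_0\|\le r/4$, so $(1-\theta)u+\theta y$ lies outside $x_0+\frac r4U$. By convexity,
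$$\eta\le\epsilon+\theta\,(f_n(y)-v(f_n)).$$
Letting $\epsilon\to0$ gives (1) with $c=\eta/r$.

3. By Lemma 2.1, each $x\in\operatorname{dom}f$ is the limit of points $y_n$ with $\limsup f_n(y_n)\le f(x)$. Hence $\limsup v(f_n)\le v(f)$.

Let $x_n$ be asymptotically minimizing, so that $x_n\to x_0$, and take a real $s>\liminf v(f_n)$. Along a subsequence $f_n(x_n)\le s$, and Lemma 2.1 gives $z_n\to x_0$ with $f(z_n)\le s+o(1)$. Thus $f(x_0)\le s$. It follows that $v(f_n)\to v(f)=f(x_0)$.

Finally, if $x\in\operatorname{dom}f$ and $\|x-x_0\|>r$, apply (1) to the points $y_n$ above. In the limit, $f(x)\ge v(f)+c\|x-x_0\|^\alpha$. So $f$ is well-posed. □

Part 2 is a version for sequences of [15, Theorem 3.10]. Part 3 shows that a single stable approximating sequence already forces well-posedness.

**Remark 3.3.** In [15], the conclusion of Theorem 3.1 is worded for all asymptotically minimizing sequences, while the proof gives the form above. The difference matters: take $f_n(x)=\min\{|x|,|x-n|+2/n\}$, $\epsilon_n=1/n$ and $x_n=n$.

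For a well-posed limit, Theorem 3.1 and Lemma 3.2 show that $(f_n)$ is stable exactly when, for some fixed $\eta>0$, the sets $\operatorname{lev}(f_n;v(f_n)+\eta)$ are eventually nonempty and equibounded. We want to know when this is automatic.

For $x\in X$, $r>0$ and $K>1$ set
$$I_g(x,r)=\inf_{\|z-x\|\le r}g(z),\qquad A_g(x,r,K)=\inf_{r<\|z-x\|\le Kr}g(z).$$

**Definition 3.4.** Let $\alpha\ge0$ and $K>1$. The class $\mathcal G(\alpha,K)$ consists of the proper lower semicontinuous functions $g$ satisfying the *annulus inequality*
$$A_g(x,r,K)-I_g(x,r)\le K\Big(\frac r{\|y-x\|}\Big)^{\alpha}\big(g(y)-I_g(x,r)\big)^+\tag{2}$$
whenever $I_g(x,r)$ is finite, $y\in\operatorname{dom}g$ and $\|y-x\|>Kr$.

We write $I$ and $A$ when the arguments are clear. The class grows when $K$ increases or $\alpha$ decreases. For indicator functions, (2) says that the set is uniformly perfect, a notion familiar from function theory [11].

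**Example 3.5.** Let $g$ be proper and lower semicontinuous, and put $R=\|y-x\|$.

(a) *If the sublevel sets of $g$ are connected, then $g\in\mathcal G(0,K)$ for every $K>1$.* A sublevel set at height above $\max\{I,g(y)\}$ meets the ball and contains $y$, so it meets the annulus. Hence $A\le\max\{I,g(y)\}$.

(b) *If $g$ is convex, then $g\in\mathcal G(1,4)$.* Take $u\in x+rU$ with $g(u)\le I+\epsilon$, and $z=u+\theta(y-u)$, $\theta\in(0,1)$, with $\|z-x\|=2r$. Then $\theta\le3r/(R-r)\le4r/R$, and $A-I\le\epsilon+\theta(g(y)-I)^+$.

(c) *Let $S$ be the middle-third Cantor set on a unit segment of $X$, and $g=d(\cdot,S)$. Then $g\in\mathcal G(1,13)$*, although its sublevel sets at heights in $[0,1/6)$ are disconnected. There are three cases.

- If the ball misses $S$, moving towards a nearest point of $S$ shows that $A\le I$.
- If the ball contains $S$, then $I=0$, $A\le2r$ and $g(y)\ge R-r$, which gives (2).
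- Otherwise the ball contains some $s\in S$, and we claim that $S$ meets the annulus, so that $A=I=0$. If it does not, it has a point beyond the annulus, and $12r<1$. Choose $j$ with $4r<3^{-j}\le12r$. The Cantor interval of generation $j$ containing $s$ has an endpoint $s'$ with $2r<\|s'-s\|\le12r$. This point lies in the annulus, a contradiction.

The next theorem turns closeness on one ball into global information on $g$.

**Theorem 3.6.** *Let $f$ be proper and lower semicontinuous, $x_0\in X$, $r,\gamma>0$, $K>1$ and $\alpha\ge0$. Suppose that $\ell:=I_f(x_0,2Kr)$ is finite and*
$$f(z)>\ell+\gamma\qquad\text{whenever }r/2<\|z-x_0\|\le2Kr.\tag{3}$$
*Let*
$$\rho\ge\max\{\|x_0\|+2Kr,\ |\ell|+\gamma\},\qquad0<\delta\le\min\{r/2,\gamma/4\},\qquad\kappa=\frac\gamma{2K^{1+\alpha}}.$$
*Then every $g\in\mathcal G(\alpha,K)$ with $\operatorname{haus}_\rho(f,g)<\delta$ has the following properties:*

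1. *$|v(g)-\ell|\le\delta$;*
2. *$g(y)\ge v(g)+\kappa\,(\|y-x_0\|/r)^\alpha$ whenever $\|y-x_0\|>r$;*
3. *if $0\le\epsilon<\kappa$, then $\operatorname{lev}(g;v(g)+\epsilon)\subset\operatorname{lev}(f;\ell+2\delta+\epsilon)+\delta U$.*

*Proof.* Put $I=I_g(x_0,r)$ and $A=A_g(x_0,r,K)$. For $0<s\le\gamma$, (3) gives $z\in x_0+\frac r2U$ with $f(z)\le\ell+s$. By Lemma 2.1, $I<\ell+s+\delta$. Hence $I\le\ell+\delta$.

Next, suppose that $\|y-x_0\|\le Kr$ and $g(y)\le\ell+s$, with $|s|\le\gamma$. Lemma 2.1 gives $z$ such that
$$\|z-y\|<\delta,\qquad\|z-x_0\|\le2Kr,\qquad f(z)<\ell+s+\delta.\tag{4}$$
For $s=-\delta$ this contradicts the definition of $\ell$, so $I\ge\ell-\delta$. For $s=\gamma-\delta$, (3) and (4) give $\|z-x_0\|\le r/2$, hence $\|y-x_0\|\le r$. Therefore $A\ge\ell+\gamma-\delta$, and
$$A-I\ge\gamma-2\delta\ge\gamma/2.$$

Now let $y\in\operatorname{dom}g$ and $R=\|y-x_0\|>r$. If $R\le Kr$, then $g(y)-I\ge\gamma/2\ge\kappa(R/r)^\alpha$. If $R>Kr$, then (2) gives
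$$g(y)-I\ge\frac\gamma{2K}(R/r)^\alpha\ge\kappa(R/r)^\alpha.$$
Thus $v(g)=I$, and parts 1 and 2 follow.

If $g(y)\le v(g)+\epsilon$ with $\epsilon<\kappa$, then $\|y-x_0\|\le r$ by part 2. Apply (4) with $s=\delta+\epsilon\le\gamma$ to obtain part 3. □

**Remark 3.7.** Parts 1 and 3 have the form of the estimates in [2] and [13, Proposition 2.2], and (4) is the usual step in their proofs. Here, however, nothing is assumed about $v(g)$ or the location of the near-minimizers of $g$, and their set is not truncated.

Uniqueness of the minimizer is not needed either. If $f$ is bounded below and has a bounded sublevel set at some height above $v(f)$, then (3) holds for large $r$, with $\ell=v(f)$.

**Definition 3.8.** A class $\mathcal C$ of proper lower semicontinuous functions on $X$ is *invariant* if, together with $g$, it contains $x\mapsto\lambda g(a+\tau x)+\beta$ for all $a\in X$, $\lambda,\tau>0$ and $\beta\in\mathbb R$.

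The convex functions, the functions with connected sublevel sets, and each $\mathcal G(\alpha,K)$ are invariant classes.

**Lemma 3.9.** *If $\inf_{\|x\|\le1/n}f_n=0$ and $\inf_{1/n<\|x\|\le n}f_n\to+\infty$, then $\iota=\tau_{aw}\text{-}\lim f_n$.*

*Proof.* Fix $\rho$. For large $n$, the points of $\operatorname{epi}f_n$ of norm at most $\rho$ lie in $\frac1nU\times[0,\rho]$. Also $\frac1nU$ contains a point where $f_n<1/n$. Hence $\operatorname{haus}_\rho(\iota,f_n)\le1/n$. □

We can now prove the main result.

**Theorem 3.10.** *Let $\mathcal C$ be an invariant class and $\alpha\ge0$. The following are equivalent.*

(i) *$\mathcal C\subset\mathcal G(\alpha,K)$ for some $K>1$.*

(ii) *Whenever $f_n\in\mathcal C$ AW-converge to a proper lower semicontinuous function $f$, the function $f$ is well-posed if and only if $(f_n)$ is stable of order $\alpha$.*

(iii) *Every sequence in $\mathcal C$ which AW-converges to $\iota$ is stable of order $\alpha$.*

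*Proof.* (i)⇒(ii). Stability implies well-posedness by Lemma 3.2. Let $f$ be well-posed with minimizer $x_0$, and let $r>0$. Then (3) holds with $\ell=v(f)$ and some $\gamma>0$. Theorem 3.6 applies to $g=f_n$ for large $n$. It shows that $v(f_n)$ is finite and that (1) holds with $c=\kappa r^{-\alpha}$.

(ii)⇒(iii). The function $\iota$ is well-posed.

(iii)⇒(i). Suppose that (i) fails, and put $K_n=n^{2+\alpha}$ for $n\ge2$. There are $g_n\in\mathcal C$ and $x_n,r_n,y_n$ which violate (2) with constant $K_n$. Let $I_n$, $A_n$ be the corresponding infima, and $R_n=\|y_n-x_n\|>K_nr_n$. Choose a real number $h_n$ with
$$K_n(r_n/R_n)^\alpha\,(g_n(y_n)-I_n)^+<h_n<A_n-I_n.$$
Define
$$f_n(x)=\frac n{h_n}\big(g_n(x_n+nr_nx)-I_n\big),\qquad z_n=\frac{y_n-x_n}{nr_n}.$$

By invariance, $f_n\in\mathcal C$. Its infimum on $\frac1nU$ is $0$, and $f_n(x)>n$ for $1/n<\|x\|\le n$. By Lemma 3.9, $f_n$ AW-converges to $\iota$. On the other hand, $\|z_n\|>n$ and
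$$f_n(z_n)<\frac n{K_n}\Big(\frac{R_n}{r_n}\Big)^\alpha=\frac{\|z_n\|^\alpha}n.$$

If $(f_n)$ were stable of order $\alpha$, Lemma 3.2 would give $x_0=0$ and $v(f_n)\to0$. Then (1) would give $v(f_n)+c\|z_n\|^\alpha<\|z_n\|^\alpha/n$ for large $n$. This is impossible, since $\|z_n\|^\alpha\ge1$. □

Together with Lemma 3.2, the cases $\alpha=0$ and $\alpha=1$ give the following.

**Corollary 3.11.** *Let $\mathcal C$ be an invariant class, and consider all sequences $f_n\in\mathcal C$ which AW-converge to a well-posed lower semicontinuous function.*

1. *All these sequences are stable if and only if $\mathcal C\subset\mathcal G(0,K)$ for some $K$.*
2. *All the sequences $(\hat f_n)$ are stable if and only if $\mathcal C\subset\mathcal G(1,K)$ for some $K$.*

By Example 3.5, part 1 contains the stability theorem of Beer and Lucchetti and its extension to connected sublevel sets, and goes strictly beyond both. Note that the necessity statement allows the limit $\iota$. We do not claim necessity when the limits are further restricted.

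There is no intermediate regime, such as logarithmic growth, between order zero and positive order.

**Proposition 3.12.** *Let $\mathcal C$ be invariant, and let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Suppose that for every sequence $f_n\in\mathcal C$ which AW-converges to $\iota$ there is $c>0$ such that $f_n(y)\ge c\varphi(\|y\|)$ for $\|y\|>1$ and large $n$. Then $\mathcal C\subset\mathcal G(\alpha,K)$ for some $\alpha>0$ and $K>1$.*

*Proof.* We claim that for some $K\ge2$, every $g\in\mathcal C$ satisfies
$$A-I\le\tfrac12(g(y)-I)^+\tag{5}$$
for all $x,r,y$ as in Definition 3.4. Otherwise take a violation with $K=n^2$, and choose $h_n$ strictly between the two sides. Define $f_n$ and $z_n$ as in the preceding proof, with the factor $\sqrt{\varphi(n)}/h_n$ in place of $n/h_n$. Then $f_n$ AW-converges to $\iota$, while $\|z_n\|>n$ and $f_n(z_n)<2\sqrt{\varphi(n)}$. This contradicts the hypothesis.

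Now fix $g,x,r,y$ as in Definition 3.4. By (5), $a:=A-I<+\infty$, and we may assume $a>0$. We show by induction that $g\ge I+2^ja$ outside $x+K^jrU$. For $j=0$ this follows from (5). If it holds for $j$, then
$$I_g(x,K^jr)=I,\qquad A_g(x,K^jr,K)\ge I+2^ja,$$
and (5) at radius $K^jr$ gives it for $j+1$.

Define $\alpha$ by $K^\alpha=2$, and choose $j$ with $K^jr<\|y-x\|\le K^{j+1}r$. Then $g(y)-I\ge\frac12(\|y-x\|/r)^\alpha a$, which implies (2). □

## 4. Non convex integral functionals

Let $(T,\mathcal A,\mu)$ be a complete $\sigma$-finite measure space with $\mu(T)>0$, and let $1\le p<\infty$. A *normal integrand* is a jointly measurable function $f:T\times\mathbb R^k\to(-\infty,+\infty]$ which is lower semicontinuous in its second variable. We consider two settings.

**(L)** The measure $\mu$ is atomless, $X=L^p(T;\mathbb R^k)$, and $Lu=u$.

**(W)** $T=\Omega$ is a bounded connected open subset of $\mathbb R^d$ with Lebesgue measure, $X=W^{1,p}_0(\Omega;\mathbb R^m)$, and $Lu=\nabla u$.

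In both settings $\|u\|=\|Lu\|_{L^p}$.

**Definition 4.1.** The class $\mathcal I$ consists of the proper functionals
$$F(u)=\int_Tf(t,Lu(t))\,d\mu,$$
where $f$ is a normal integrand with $f(t,\xi)\ge-a(t)-b|\xi|^p$ for some $a\in L^1$ and $b\ge0$ depending on $f$.

These functionals are lower semicontinuous by Fatou's lemma. Other boundary data in (W) can be absorbed into $f$ by translation.

We use Lyapunov's theorem: a finite atomless measure with values in a Euclidean space has convex range. For setting (L), the ideas behind the next lemma are in Giner [7] and Saint Raymond [14]. They proved, respectively, that local minimizers are global and that sublevel sets are connected.

**Lemma 4.2.** *Assume (L), or (W) with $\min\{d,m\}=1$. Let $F\in\mathcal I$, $u,y\in\operatorname{dom}F$, $x\in X$ and $\theta\in[0,1]$. Then there is $z\in X$ with*
$$F(z)=(1-\theta)F(u)+\theta F(y),\qquad\|z-x\|^p=(1-\theta)\|u-x\|^p+\theta\|y-x\|^p.$$

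*Proof.* Let $w=y-u$, and consider the integrable function
$$\Phi=\big(f(\cdot,Ly)-f(\cdot,Lu),\ |Ly-Lx|^p-|Lu-Lx|^p\big).$$
It suffices to find a measurable set $E$ and $z\in X$ with
$$\int_E\Phi=\theta\int_T\Phi,\qquad Lz=Lu+1_ELw.$$
In setting (L) this is Lyapunov's theorem.

If $d=1$, apply that theorem to $(\Phi,w')$. Then $\int_Ew'=\theta\int_\Omega w'=0$, so $1_Ew'$ is the derivative of an element of $X$.

If $m=1$, we use two standard facts [9]. First, $\nabla w=0$ almost everywhere on the preimage under $w$ of a null subset of $\mathbb R$. Second, if $B\subset\mathbb R$ is Borel and $\phi(s)=\int_0^s1_B$, then $\phi(w)\in W^{1,p}_0$ and $\nabla\phi(w)=1_B(w)\nabla w$.

Since $\Phi$ vanishes where $\nabla w=0$, the Borel measure $B\mapsto\int_{w^{-1}(B)}\Phi$ has no atoms. Apply Lyapunov's theorem to it, and take $E=w^{-1}(B)$ and $z=u+\phi(w)$. □

**Theorem 4.3.** *Assume (L), or (W) with $\min\{d,m\}=1$. Then $\mathcal I\subset\mathcal G(p,3)$. Consequently, if $F_n\in\mathcal I$ AW-converge to a proper lower semicontinuous $F$, the following are equivalent:*

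(i) *$F$ is well-posed;*

(ii) *$(F_n)$ is stable;*

(iii) *$(F_n)$ is stable of order $p$;*

(iv) *$(\hat F_n)$ is stable.*

*Proof.* Let $G\in\mathcal I$, with $I=I_G(x,r)$ finite, and let $y\in\operatorname{dom}G$ with $R=\|y-x\|>3r$. Choose $u\in x+rU$ with $G(u)\le I+\epsilon$. Apply Lemma 4.2 with $\theta=2(r/R)^p<1$. Then $2r^p\le\|z-x\|^p\le3r^p$, so $z$ lies in the annulus, and
$$A-I\le G(z)-I\le\epsilon+2(r/R)^p(G(y)-I)^+.$$
Let $\epsilon\to0$ to obtain (2). Theorem 3.10, applied to $\mathcal G(p,3)$, gives (i)⇒(iii). Lemma 3.2 gives (iii)⇒(iv)⇒(ii)⇒(i). □

Thus the equicoercivity assumed in [15, Proposition 3.7] is here a consequence of well-posedness of the limit. The constant sequence $F_n=\|\cdot\|^p$ shows that the order $p$ cannot be increased.

We now show that the restriction on the dimensions is necessary. Assume (W) with $d,m\ge2$ and $1<p<\infty$, and put
$$M=(e_1\otimes e_1+e_2\otimes e_2)/\sqrt2,\qquad|M|=1.$$
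Cubes are closed, with sides parallel to the axes. The next lemma is a transition layer estimate of the kind used by Ball and James [3] to produce metastable states.

**Lemma 4.4.** *There is $C_0=C_0(d,m,p)$ such that*
$$\lambda^p|E|\le C_0\int_Q|\nabla u-\lambda1_EM|^p$$
*for every cube $Q\subset\Omega$, $u\in X$, $\lambda>0$ and measurable $E\subset Q$ with $|E|\le|Q|/2$.*

*Proof.* Boundary values play no role, and by scaling we may take $Q$ to be the unit cube. Put $\chi=\lambda1_E/\sqrt2$ and $e=\nabla u-\lambda1_EM$. Equality of mixed distributional derivatives gives
$$\partial_j\chi=\partial_1e_{1j}-\partial_je_{11}\quad(j\ne1),\qquad\partial_1\chi=\partial_2e_{21}-\partial_1e_{22}.$$
Nečas' inequality [10] states that $\|\chi-\bar\chi\|_{L^p(Q)}\le C\|\nabla\chi\|_{W^{-1,p}(Q)}$, where $\bar\chi$ is the mean of $\chi$. Hence $\|\chi-\bar\chi\|_{L^p}\le C'\|e\|_{L^p}$. It remains to note that $\chi-\bar\chi\ge\lambda/(2\sqrt2)$ on $E$. □

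**Theorem 4.5.** *Assume (W) with $d,m\ge2$ and $1<p<\infty$. There are $F,F_n\in\mathcal I$, with Carathéodory integrands all bounded in absolute value by $C|\xi|^p$, such that:*

1. *$F(0)=0$ and $F(u)\ge\min\{\|u\|^p,1\}$, so $F$ is well-posed;*
2. *$F_n\to F$ uniformly on bounded sets, hence in the AW sense;*
3. *$-4\le v(F_n)\le-1$, and every asymptotically minimizing sequence tends to infinity in norm.*

*Proof.* We insert a second well on each of infinitely many cubes. Each depth is tuned so that the lowest energy of the new phase is exactly $1$.

*Step 1: a two-well integrand.* Let $2Q$ be the concentric double of $Q$. Cutting off an affine map, we find $C_1=C_1(d,m,p)>0$ with the following property. Whenever $2Q\subset\Omega$ and $\lambda>0$, there is $w\in X$ supported in $2Q$ with
$$\nabla w=\lambda M\ \text{ on }Q,\qquad\int_{2Q\setminus Q}|\nabla w|^p\le C_1\lambda^p|Q|.\tag{6}$$
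Put $\Lambda=C_0C_1+2^p(1+C_0+C_1)$ and $b_*=-2^p-1$. For $b\in[b_*,C_1]$ define
$$W_{\lambda,b}(\xi)=\min\{\Lambda|\xi|^p,\ \Lambda|\xi-\lambda M|^p-b\lambda^p\}.$$
Since $|\xi-\lambda M|^p\ge2^{-p}\lambda^p-|\xi|^p$, we have
$$\Lambda|\xi-\lambda M|^p-b\lambda^p\ge\lambda^p-\Lambda|\xi|^p.\tag{7}$$
In particular $|W_{\lambda,b}(\xi)|\le\Lambda|\xi|^p$. Moreover,
$$\int_QW_{\lambda,b}(\nabla u)=\min_{E\subset Q}J_b(u,E),\qquad J_b(u,E):=\Lambda\int_Q|\nabla u-\lambda1_EM|^p-b\lambda^p|E|.$$

Write $D=\int_Q|\nabla u-\lambda1_EM|^p$, so that $\int_Q|\nabla u|^p\le2^p(D+\lambda^p|E|)$. If $|E|\le|Q|/2$, Lemma 4.4 gives
$$J_b(u,E)\ge(\Lambda-C_0C_1)D\ge2^p(1+C_0)D\ge\int_Q|\nabla u|^p.\tag{8}$$
For every $E$, the choice of $b_*$ and (7) give, respectively,
$$J_{b_*}(u,E)\ge\lambda^p|E|+\int_Q|\nabla u|^p,\qquad J_b(u,E)\ge\lambda^p|E|-\Lambda\int_Q|\nabla u|^p.\tag{9}$$

*Step 2: induction.* Start from $f^0(t,\xi)=|\xi|^p$. We construct disjoint cubes $Q_j$, integrands $f^j$ which differ from $f^{j-1}$ only on $Q_j$, and points $u_j\in X$. They will satisfy $|f^j|\le\Lambda|\xi|^p$ and, for the associated functionals,
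$$F^j(u)\ge\min\{\|u\|^p,1\},\qquad F^j(u_j)\le2,\qquad\Lambda\|u_j\|^p\ge j.\tag{10}$$

At stage $j$ choose $Q=Q_j$ with $2Q\subset\Omega$ disjoint from the earlier cubes, and so small that
$$2\Lambda\int_Q|\nabla u_i|^p\le2^{-j}\qquad(i<j).\tag{11}$$
Define $\lambda$ by $\lambda^p|Q|=2(j+2)$. Put
$$H(u)=\int_{\Omega\setminus Q}f^{j-1}(t,\nabla u)=F^{j-1}(u)-\int_Q|\nabla u|^p,$$
$$\sigma(b)=\inf\{H(u)+J_b(u,E):u\in X,\ E\subset Q,\ |E|\ge|Q|/2\}.$$

By (9) and $F^{j-1}\ge0$, we have $\sigma(b_*)\ge j+2$. Testing with the function in (6) and $E=Q$ gives $\sigma(C_1)\le0$. Since $|J_b-J_{b'}|\le\lambda^p|Q|\,|b-b'|$, the function $\sigma$ is finite and continuous. Choose $b$ with $\sigma(b)=1$, and set $f^j=W_{\lambda,b}$ on $Q$.

Then $F^j(u)=H(u)+\min_EJ_b(u,E)$. Using (8) when $|E|\le|Q|/2$, and $\sigma(b)=1$ otherwise, we get
$$F^j(u)\ge\min\{F^{j-1}(u),1\}\ge\min\{\|u\|^p,1\}.$$
Choose an admissible pair $(u_j,E)$ with $H(u_j)+J_b(u_j,E)\le2$. Then $F^j(u_j)\le2$, and the second inequality in (9) gives $2\ge j+2-\Lambda\|u_j\|^p$. This proves (10).

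*Step 3: conclusion.* The pointwise limit $f$ of $f^j$ is a Carathéodory integrand with $|f|\le\Lambda|\xi|^p$. By dominated convergence $F^j(u)\to F(u)$ for each $u$, which gives part 1. By (10) and (11), $F(u_n)\le3$ for every $n$. Define
$$F_n(u)=F(u)-\frac4{\|u_n\|^p}\int_\Omega\min\{|\nabla u|^p,|\nabla u_n|^p\}.$$
Its integrand is bounded in absolute value by $5\Lambda|\xi|^p$, and
$$|F_n(u)-F(u)|\le4\Lambda\|u\|^p/n.$$
This gives part 2. Also $F_n\ge-4$ and $F_n(u_n)\le-1$. If $z_n$ is asymptotically minimizing, then eventually $F_n(z_n)\le-1/2$. Since $F\ge0$, this forces $\|z_n\|^p\ge n/(8\Lambda)$. □

## 5. AW-convergence of integral functionals

To apply Theorem 4.3 one must recognize AW-convergence from the integrands. The dominated convergence theorem [15, Theorem 4.3] assumes $p>1$ and a bound
$$0\le f,f_n\le\varphi(t)|\xi|+\psi(t),\qquad\varphi\in L^{p'},\ \psi\in L^1.\tag{12}$$
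In setting (L), such an $F$ is never well-posed: Theorem 4.3, applied to a constant sequence, would force it to grow like $\|u\|^p$. So a wider criterion is needed.

In this section we assume (L). All integrands are normal and nonnegative, with proper functionals, which are denoted by the corresponding capital letters. We use the interchange rule [12, Theorem 14.60]: if $h$ is a normal integrand whose functional is not identically $+\infty$ on $L^p$, then
$$\inf_{u\in L^p}\int_Th(t,u(t))\,d\mu=\int_T\inf_\xi h(t,\xi)\,d\mu.$$

Following the use of envelopes in [1], for $0<\epsilon\le1$ put
$$g^\epsilon(t,\xi)=\inf_\eta\{g(t,\eta)+|\eta-\xi|^p/\epsilon\}.$$
Up to a null set, this is a Carathéodory integrand. By the interchange rule its functional is
$$G^\epsilon(u)=\inf_y\{G(y)+\|y-u\|^p/\epsilon\}<+\infty.$$
Define
$$D_\epsilon(f,g)=\int_T\sup_\xi\big[g^\epsilon(t,\xi)-(1+\epsilon)f(t,\xi)-\epsilon|\xi|^p\big]\,d\mu.$$
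A second use of the rule gives
$$D_\epsilon(f,g)=\sup_{u\in\operatorname{dom}F}\big[G^\epsilon(u)-(1+\epsilon)F(u)-\epsilon\|u\|^p\big].\tag{13}$$

**Theorem 5.1.** *Under these assumptions, $F=\tau_{aw}\text{-}\lim F_n$ if and only if, for every $\epsilon\in(0,1]$,*
$$\limsup_nD_\epsilon(f,f_n)\le0\qquad\text{and}\qquad\limsup_nD_\epsilon(f_n,f)\le0.$$

*Proof. Sufficiency.* Fix $\rho$ and $\epsilon$, and take $n$ so large that both quantities are at most $\epsilon$. Let $\|u\|\le\rho$ and $F(u)\le s\le\rho$, and put $C=\rho+\rho^p+2$. By (13) there is $y$ with
$$F_n(y)+\|y-u\|^p/\epsilon\le s+C\epsilon.$$
Hence $F_n(y)\le s+C\epsilon$ and $\|y-u\|^p\le\epsilon(\rho+C)$. The same argument applies with $F$ and $F_n$ exchanged. Since $\epsilon$ is arbitrary, Lemma 2.1 gives the convergence.

*Necessity.* Let $g,h$ be two integrands, and suppose that $\|w\|^p+G(w)\le c$ for some $w$. Put $\ell=(1+c)/\epsilon$ and $\rho=\ell+c+1$. We claim that
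$$\operatorname{haus}_\rho(G,H)<\delta,\quad\delta':=\delta+\delta^p/\epsilon\le1\quad\Longrightarrow\quad D_\epsilon(g,h)\le\delta'.\tag{14}$$

Let $\Psi=H^\epsilon-G$ on $\operatorname{dom}G$. Then $\Psi(w)\ge-c$. By Lemma 2.1, $\Psi(u)\le\delta'$ whenever $\|u\|^p+G(u)\le\ell+c$.

For arbitrary $u\in\operatorname{dom}G$, put $s=\|u\|^p+G(u)$ and $N=\lfloor s/\ell\rfloor+1$. Since $\mu$ is atomless, $T$ has a partition into sets $T_1,\dots,T_N$ with
$$\int_{T_i}\big(|u|^p+g(t,u)\big)\,d\mu\le\ell.$$
Let $u_i=u$ on $T_i$ and $u_i=w$ elsewhere. Then $\Psi(u_i)\le\delta'$. By additivity of the integral, $\sum_i\Psi(u_i)=\Psi(u)+(N-1)\Psi(w)$. Therefore
$$\Psi(u)\le N\delta'+(N-1)c\le\delta'+(N-1)(1+c)\le\delta'+\epsilon s.$$
By (13), this proves (14).

If $F_n$ AW-converges to $F$, Lemma 2.1 shows that one constant $c$ serves for $F$ and for all $F_n$ with $n$ large, with $w$ depending on $n$. Apply (14) to $(f,f_n)$ and to $(f_n,f)$, with $\delta$ arbitrarily small. □

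**Corollary 5.2.** *Suppose that $f(t,\cdot)=\tau_{aw}\text{-}\lim f_n(t,\cdot)$ for almost every $t$. Suppose also that for every $\epsilon>0$ there is $\psi_\epsilon\in L^1$ such that, for almost every $t$ and all $n$ and $\xi$,*
$$f_n\le(1+\epsilon)f+\epsilon|\xi|^p+\psi_\epsilon(t),\qquad f\le(1+\epsilon)f_n+\epsilon|\xi|^p+\psi_\epsilon(t).\tag{15}$$
*Then $F=\tau_{aw}\text{-}\lim F_n$. In particular, $F$ is well-posed if and only if $(F_n)$ is stable of order $p$.*

*Proof.* Fix $\epsilon$, and let $S_n(t)$ be the supremum in the definition of $D_\epsilon(f,f_n)$. Since $f_n^\epsilon\le f_n$, the expression inside that supremum is at most
$$\psi_{\epsilon/2}(t)-\tfrac\epsilon2\big(f(t,\xi)+|\xi|^p\big).$$
Hence $S_n\le\psi_{\epsilon/2}$. Moreover, the expression can be positive only when $(\xi,f(t,\xi))$ lies in a bounded set which depends on $t$ but not on $n$.

On that set, Lemma 2.1 bounds $f_n^\epsilon-f$ by $\delta_n+\delta_n^p/\epsilon$, where $\delta_n=\delta_n(t)\to0$. Thus $\limsup S_n(t)\le0$ almost everywhere, and Fatou's lemma gives $\limsup D_\epsilon(f,f_n)\le0$. The proof for $D_\epsilon(f_n,f)$ is the same. Now apply Theorems 5.1 and 4.3. □

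**Remark 5.3.** By Young's inequality, (12) implies (15). The proof of AW-convergence in Corollary 5.2 does not use the absence of atoms, so it contains [15, Theorem 4.3]. Condition (15) also allows arbitrary growth and the value $+\infty$.

It is not enough to assume (15) for one $\epsilon$. Take $f=|\xi|^p$, and let $f_n=f$ for $|\xi|\le n$ and $f_n=2f$ otherwise. Then (15) holds for $\epsilon=1$. However, as $|\xi|\to\infty$, the ratio $f_n^\epsilon(\xi)/|\xi|^p$ tends to a constant $c_\epsilon$ independent of $n$, and $c_\epsilon\to2$ as $\epsilon\to0$. So $D_\epsilon(f,f_n)=+\infty$ for small $\epsilon$, and $F_n$ does not AW-converge to $F$.

## References

[1] H. Attouch, R. J.-B. Wets: Quantitative stability of variational systems: I. The epigraphical distance, Trans. Amer. Math. Soc. 328 (1991) 695–729.

[2] H. Attouch, R. J.-B. Wets: Quantitative stability of variational systems: II. A framework for nonlinear conditioning, SIAM J. Optim. 3 (1993) 359–381.

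[3] J. M. Ball, R. D. James: Incompatible sets of gradients and metastability, Arch. Ration. Mech. Anal. 218 (2015) 1363–1416.

[4] G. Beer, R. Lucchetti: Convex optimization and the epi-distance topology, Trans. Amer. Math. Soc. 327 (1991) 795–813.

[5] S. Bertirotti: Wellposedness in the calculus of variations, J. Convex Anal. 7 (2000) 299–318.

[6] A. L. Dontchev, T. Zolezzi: Well-Posed Optimization Problems, Lecture Notes in Mathematics 1543, Springer, Berlin (1993).

[7] E. Giner: Local minimizers of integral functionals are global minimizers, Proc. Amer. Math. Soc. 123 (1995) 755–757.

[8] A. Ioffe, R. E. Lucchetti: Generic well-posedness in minimization problems, Abstr. Appl. Anal. 2005, no. 4, 343–360.

[9] M. Marcus, V. J. Mizel: Absolute continuity on tracks and mappings of Sobolev spaces, Arch. Rational Mech. Anal. 45 (1972) 294–320.

[10] J. Nečas: Sur les normes équivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivité des formes formellement positives, in: Équations aux Dérivées Partielles, Presses de l'Université de Montréal (1966) 102–128.

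[11] Ch. Pommerenke: Uniformly perfect sets and the Poincaré metric, Arch. Math. 32 (1979) 192–199.

[12] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[13] J. O. Royset: Stability and error analysis for optimization and generalized equations, SIAM J. Optim. 30 (2020) 752–780.

[14] J. Saint Raymond: Connexité des sous-niveaux des fonctionnelles intégrales, Rend. Circ. Mat. Palermo 44 (1995) 162–168.

[15] S. Villa: AW-convergence and well-posedness of non convex functions, J. Convex Anal. 10 (2003) 351–364.
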